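\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Mn}{\mathbb{M}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Independent Increments for\\ Covariate-adjusted Restricted Mean Survival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference in restricted mean survival times (RMSTs) expresses a treatment effect as survival time gained before a fixed horizon. Zhang, Logan and Martens showed that its covariate-adjusted estimator under a treatment-stratified Cox model converges, as a process in calendar time, to a Gaussian process with the independent increments structure used in group sequential testing. This paper gives a short proof of that result, including consistency of the variance estimator. We fit the model along the line segment from the compensators to the observed counting processes. One differentiation along this segment writes the estimation error exactly as a weighted sum of martingale residuals. One bracketing bound then gives both asymptotic linearity and tightness. No asymptotic theory for the Cox or Breslow estimators is assumed. The covariates may be unbounded, and enrollment times may depend on them.
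\end{abstract}

\section{Introduction}

The restricted mean survival time (RMST) is the expected time that a patient lives during the first $\tau$ units of follow-up. A difference in RMSTs keeps its meaning when the hazards of two treatments are not proportional. \citet{Zucker} adjusted this difference for baseline covariates by fitting a Cox model stratified by treatment and averaging the fitted curves over the sample. \citet{CT} studied the corresponding population average.

In a group sequential (GS) trial the estimate is recomputed at several calendar times. Standard stopping boundaries apply if the estimates are jointly normal in the limit and the covariance of any two equals the variance of the later one. This is the independent increments structure. \citet{MT} obtained it for Kaplan--Meier RMSTs, and \citet{Li} treat several horizons at once. \citet{STR} and \citet{JT} showed that it holds for efficient estimators. That principle concerns finitely many analyses, and one must first prove that the estimator at hand is asymptotically linear and efficient. \citet{VL} and \citet{TD} restore the structure by linear transformations when it fails.

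For the covariate-adjusted RMST difference, weak convergence in calendar time and independent increments are due to \citet{ZLM}. Their proof passes through six limit processes, each indexed by both calendar and survival time. These belong to the partial score, the regression estimator, the Breslow estimator with known and with estimated coefficients, and the difference of survival curves under two centerings. The first three limits are obtained by appeal to a stratified analogue of the staggered entry theory of \citet{BGY}.

This paper proves the two theorems of \citet{ZLM} from a single limit process and without that theory. Let $N$ be the observed counting processes, $A$ their compensators, and $M=N-A$. Keep the risk sets fixed and fit the Cox model to
\[
N^\theta=A+\theta M,\qquad 0\le\theta\le1.
\]
At $\theta=1$ this gives the usual estimates. At $\theta=0$ it gives the true parameters, exactly and in the finite sample. By the mean value theorem, the error of the estimated RMST difference is therefore a derivative in $\theta$. This derivative has the form $n^{-1}\sum\int H\,dM$ with an explicit random weight $H$, and there is no remainder. It is then enough to show that $H$ converges and has bounded variation.

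Several ingredients are familiar. Differentiating a statistic along a segment of measures goes back to \citet{vM}, and \citet{RC} computed influence functions for the Cox estimator in that way. The use of concavity to locate the estimator follows \citet{AG}. Empirical process methods were applied to staggered entry by \citet{BGY} and to nonpredictable weights by \citet{NW}. \citet{LN} used the entropy of monotone functions to control a remainder for the Breslow estimator. Our covariance calculation is a concrete form of the efficiency argument of \citet{STR}. The contribution here is to start the segment at the compensator, which lets one identity and one entropy bound replace the chain of expansions.

Section 2 defines the estimators and states the theorems, and Section 3 discusses their scope. The Appendix contains the regularity conditions and the complete proofs.

\section{Methods}

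\subsection{Notation for the Trial Data}

Subject $j=1,\dots,n_i$ of arm $i=0,1$ has enrollment time $E_{ij}\ge0$, event time $T_{ij}$, censoring time $C_{ij}$ and covariates $Z_{ij}\in\mathbb R^p$. Subjects are independent, and identically distributed within each arm. By randomization, the covariates in both arms have the law of a common vector $Z$. Put $n=n_0+n_1$ and $\Pn f(Z)=n^{-1}\sum_{i,j}f(Z_{ij})$. At calendar time $u\in\U=[u_*,u^*]$ and survival time $t\in[0,\tau]$, the at-risk and counting processes are
\[
Y_{ij}(u,t)=I(T_{ij}\wedge C_{ij}\ge t,\ E_{ij}+t\le u),\qquad
N_{ij}(u,t)=I(T_{ij}\le t\wedge C_{ij},\ E_{ij}+T_{ij}\le u).
\]

\subsection{The Adjusted RMST Difference}

We assume that $T_{ij}$ is independent of $(E_{ij},C_{ij})$ given $Z_{ij}$, with conditional hazard
\begin{equation}\label{model}
\lambda_{0i}(t)\exp(\beta_0^TZ_{ij}),\qquad 0\le t\le\tau .
\end{equation}
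Let $\Lambda_{0i}(t)=\int_0^t\lambda_{0i}(s)\,ds$. A \emph{fit} $\phi=(\beta,L_0,L_1)$ consists of a coefficient vector and two cumulative baseline hazards. The true value is $\phi_0=(\beta_0,\Lambda_{00},\Lambda_{01})$. The conditional RMST difference under a fit is
\[
m(z;\phi)=\int_0^\tau\Bigl[\exp\{-e^{\beta^Tz}L_1(t)\}-\exp\{-e^{\beta^Tz}L_0(t)\}\Bigr]dt .
\]
With $m_0=m(\cdot\,;\phi_0)$, the population and sample-averaged RMST differences are
\[
\Delta=\E\,m_0(Z),\qquad \tilde\Delta=\Pn m_0(Z).
\]

\subsection{Estimation under Staggered Entry}

For $k=0,1,2$, with $z^{\otimes k}=1,\ z,\ zz^T$ respectively, let
\[
R_{ki}(\beta,u,t)=\frac1n\sum_{j=1}^{n_i}Y_{ij}(u,t)e^{\beta^TZ_{ij}}Z_{ij}^{\otimes k},\qquad
\bar Z_i=\frac{R_{1i}}{R_{0i}} .
\]
The log partial likelihood and the Breslow estimators at calendar time $u$ are
\begin{equation}\label{fit}
\ell(\beta)=\frac1n\sum_{i,j}\int_0^\tau\{\beta^TZ_{ij}-\log R_{0i}(\beta,u,t)\}N_{ij}(u,dt),\qquad
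L_i(t)=\frac1n\sum_j\int_0^t\frac{N_{ij}(u,ds)}{R_{0i}(\beta,u,s)} .
\end{equation}
Taking $\beta$ to be the maximizer of $\ell$ gives the fit $\hat\phi(u)$ and the estimator
\[
\hat\Delta(u)=\Pn m(Z;\hat\phi(u)).
\]

\subsection{Large-sample Properties of $\hat\Delta(u)$}

For any fit $\phi$ and calendar time $u$, define the following, suppressing these two arguments:
\begin{align}
&(c_{i1},c_{i2})(t)=\Pn\bigl[(1,Z)\,e^{\beta^TZ}\exp\{-e^{\beta^TZ}L_i(t)\}\bigr],\qquad
\gamma_i(t)=\int_0^t\frac{dL_i}{R_{0i}},\notag\\
&D_i(t)=c_{i1}(t)\int_0^t\bar Z_i\,dL_i-L_i(t)c_{i2}(t),\qquad
\Psi=\int_0^\tau(D_1-D_0)\,dt,\notag\\
&\Sigma=\sum_i\int_0^\tau(R_{2i}-R_{0i}\bar Z_i^{\otimes2})\,dL_i,\notag\\
&V^2=\sum_i\int_0^\tau\!\!\int_0^\tau c_{i1}(s)c_{i1}(t)\gamma_i(s\wedge t)\,ds\,dt+\Psi^T\Sigma^{-1}\Psi .\label{V}
\end{align}
A superscript $\circ$ marks the \emph{population version} of a quantity. It is obtained by setting $\phi=\phi_0$, replacing $\Pn$ by $\E$, and replacing $R_{ki}$ by
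\[
R_{ki}^\circ(u,t)=\rho_i\,\E\{Y_{i1}(u,t)e^{\beta_0^TZ_{i1}}Z_{i1}^{\otimes k}\},\qquad \rho_i=\lim n_i/n .
\]
Let $V_\xi^2(u)$ be the population version of \eqref{V}, and let $\hat V_\xi^2(u)$ be the value of \eqref{V} at $\hat\phi(u)$. These are the variance and the estimator $\hat B_{10}+\hat B_{11}+\hat B_3$ of \citet{ZLM}. Their factors $1/\rho_i$ and $n/n_i$ are absorbed in $\gamma_i$, because $R_{ki}$ is normalized by $n$.

Weak convergence below is in the supremum norm, with tight limits. Conditions (R1)--(R4) are stated in Appendix A, where they are also derived from the conditions of \citet{ZLM}.

\begin{theorem}
Under model \eqref{model} and (R1)--(R4), the process $\sqrt n\{\hat\Delta(u)-\tilde\Delta\}$, $u\in\U$, converges weakly to a centered Gaussian process $\xi$ with
\[
\E\{\xi(u_1)\xi(u_2)\}=V_\xi^2(u_1\vee u_2).
\]
Moreover, $\sup_{u\in\U}|\hat V_\xi^2(u)-V_\xi^2(u)|=o_p(1)$.
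\end{theorem}

\begin{theorem}
Under the same assumptions, the process $\sqrt n\{\hat\Delta(u)-\Delta\}$, $u\in\U$, converges weakly to a centered Gaussian process $\eta$ with
\[
\E\{\eta(u_1)\eta(u_2)\}=V_\eta^2(u_1\vee u_2),\qquad V_\eta^2(u)=V_\xi^2(u)+\Var\{m_0(Z)\}.
\]
Moreover, $\sup_{u\in\U}|\hat V_\eta^2(u)-V_\eta^2(u)|=o_p(1)$, where
\[
\hat V_\eta^2(u)=\hat V_\xi^2(u)+\Pn\{m(Z;\hat\phi(u))-\hat\Delta(u)\}^2 .
\]
\end{theorem}

\subsection{Group Sequential Testing}

Take analysis times $u_1<\dots<u_K$ in $\U$, and put $\mathcal I_k=V_\eta^{-2}(u_k)$. These numbers are finite, since $c_{i1}^\circ>0$ and (R4) forces $\Lambda_{0i}(\tau)>0$ in at least one arm. When $\Delta=0$, Theorem 2 shows that the Wald statistics $\sqrt n\,\hat\Delta(u_k)/\hat V_\eta(u_k)$ converge jointly to a centered normal vector with covariances $(\mathcal I_k/\mathcal I_l)^{1/2}$ for $k\le l$. This is the distribution on which the usual GS boundaries are based.

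\section{Discussion}

The proof needs a central limit theorem only for the martingale residuals and for the bounded variable $m_0(Z)$. The risk set averages enter through a law of large numbers, so $e^{\beta_0^TZ}$ need not have finite variance. The enrollment and censoring distributions may have atoms. \citet{ZLM} take enrollment to be independent of all other variables, which makes $\Psi^\circ$ free of $u$. That assumption is not needed here.

Like \citet{ZLM}, we average over all $n$ covariate vectors at every analysis. If accrual is still open, only the covariates of enrolled subjects may be known. The remark at the end of the Appendix shows that averaging over these subjects preserves independent increments when enrollment is independent of the covariates, but changes one term of the variance.

\appendix
\section*{Appendix: Proofs of Theorems 1 and 2}

\section{Regularity Conditions and Standard Tools}

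For $i=0,1$ we assume:
\begin{description}
\item[(R1)] $\Lambda_{0i}(\tau)<\infty$ and $n_i/n\to\rho_i\in(0,1)$.
\item[(R2)] $\E e^{\beta^TZ}<\infty$ for all $\beta$ in a neighborhood of $\beta_0$.
\item[(R3)] $P\{Y_{i1}(u_*,\tau)=1\}>0$.
\item[(R4)] $\Sigma^\circ(u_*)$ is positive definite.
\end{description}

These follow from the conditions listed by \citet{ZLM}. Their (A) and (E) are (R1). Their (B) and (D) at $t=0$, where their at-risk indicator equals one, give (R2). Their (D) gives (R3), and their choice of $u_*$ gives (R4). Three conventions are implicit in their statements. First, analysis times satisfy $u\ge\tau$, since otherwise their covariance is undefined and $\Delta$ is not identified. Second, the information is integrated up to $\tau$, where their partial likelihood stops. Third, an estimated RMST is the full integral that defines it, including the interval before the first failure.

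We record three consequences. By (R2) and the inequality $e^{\delta|z|}\le\sum_{\sigma\in\{-1,1\}^p}e^{\delta\sigma^Tz}$, there is a closed ball $\mathcal B$ centered at $\beta_0$ such that
\[
F(z)=(1+|z|)^2\sup_{\beta\in\mathcal B}e^{\beta^Tz}\quad\text{satisfies}\quad \E F(Z)<\infty .
\]
By (R3), $R_{0i}^\circ(u,t)\ge R_{0i}^\circ(u_*,\tau)>0$. By (R4), $\Sigma^\circ(u)$ is uniformly positive definite on $\U$, because
\[
b^T\Sigma^\circ(u)b=\sum_i\rho_i\int_0^\tau\min_{x\in\mathbb R}\E\{Y_{i1}(u,t)e^{\beta_0^TZ_{i1}}(b^TZ_{i1}-x)^2\}\,d\Lambda_{0i}(t)
\]
is nondecreasing in $u$.

Define the compensators and residuals
\[
A_{ij}(u,t)=\int_0^tY_{ij}(u,s)e^{\beta_0^TZ_{ij}}\,d\Lambda_{0i}(s),\qquad M_{ij}=N_{ij}-A_{ij},\qquad \bar M_i=\frac1n\sum_jM_{ij}.
\]
Note that $M_{ij}(u,dt)=I(E_{ij}+t\le u)M_{ij}(u^*,dt)$, and likewise for $N_{ij}$ and $A_{ij}$. All integrals are pathwise, and probabilities are outer probabilities where necessary. We use four general facts.

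\begin{description}
\item[(F1)] Given $(E_{ij},C_{ij},Z_{ij})$, the process $M_{ij}(u^*,\cdot)$ is a square-integrable martingale with predictable variation $A_{ij}(u^*,\cdot)$ \citep[Chapters 1--2]{FH}.

\item[(F2)] Say that a class of functions is \emph{small} in $L_2(Q)$ if it can be covered by $\exp\{O(1/\epsilon)\}$ brackets of $L_2(Q)$-width $\epsilon$. The monotone functions $\mathbb R\to[0,1]$ are small for every finite measure $Q$ \citep[Theorem 2.7.5]{VW}.

\item[(F3)] The empirical process $\mathbb G_n$ of a class that is small in $L_2(P)$ converges weakly to a tight Gaussian process. In particular, $\sup\{|\mathbb G_n(f-f')|:P(f-f')^2\le\delta_n\}=o_p(1)$ whenever $\delta_n\to0$ (\citealp[Theorem 19.5]{V}; \citealp[Section 2.1.2]{VW}).

\item[(F4)] The law of large numbers holds uniformly over indicators of half-lines, and over any family that has an integrable envelope and is continuous in a parameter ranging over a compact set \citep[Examples 19.6 and 19.8]{V}. It also holds uniformly over a product of finitely many such classes, if the product has an integrable envelope \citep[Theorem 3]{VW2}.
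\end{description}

\section{Asymptotic Distribution of the Weighted Residual Process}

A \emph{weight} $h$ is a pair of functions $h_i(t,z)=g_i(t)+b^Tz$, $i=0,1$, with a common vector $b$. Write $\|g\|_v$ for the supremum norm plus the total variation of $g$ on $[0,\tau]$, and set
\[
\|h\|=|b|+\sum_i\|g_i\|_v,\qquad |h|_\infty=|b|+\sum_i\sup_t|g_i(t)| .
\]
Define
\begin{align*}
\Mn(u,h)&=\frac1{\sqrt n}\sum_{i,j}\int_0^\tau h_i(t,Z_{ij})\,M_{ij}(u,dt),\\
\langle h,h'\rangle_u&=\sum_i\rho_i\,\E\int_0^\tau h_i(t,Z_{i1})h_i'(t,Z_{i1})\,A_{i1}(u,dt).
\end{align*}

\begin{lemma}\label{donsker}
(a) For each $K$, the process $\Mn(u,h)$, $u\in\U$, $\|h\|\le K$, converges weakly to a centered Gaussian process with covariance $\langle h,h'\rangle_{u\wedge u'}$.

(b) If a family of data-dependent weights has $\sup\|h\|=O_p(1)$, then $\Mn(u,h)=O_p(1)$ uniformly over $u$ and the family. If also $\sup|h|_\infty=o_p(1)$, then $\Mn(u,h)=o_p(1)$ uniformly.
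\end{lemma}

\begin{proof}
The mean and covariance follow from (F1). The arms are independent, so fix one and drop the subject's indices.

Each of $g_i,b_1,\dots,b_p$ is $K$ times a difference of two monotone functions with values in $[0,1]$. Hence a summand of $\Mn$ is a fixed finite linear combination of variables
\begin{equation}\label{piece}
W\int_0^\tau g(t)\,I(E+t\le u)\,dB(t).
\end{equation}
Here $g$ is monotone with values in $[0,1]$, $B$ is $N(u^*,\cdot)$ or $A(u^*,\cdot)$, and $W$ is $1$ or the positive or negative part of a coordinate of $Z$. Fix $W$ and $B$, and define a measure on pairs $(e,t)$ by
\[
Qf=\E\Bigl\{W^2B(\tau)\int_0^\tau f(E,t)\,dB(t)\Bigr\}.
\]
At $(u^*,\tau)$, (F1) gives $\E(N^2\mid Z)=\E(M^2\mid Z)=\E(A\mid Z)\le\Lambda_{0i}(\tau)e^{\beta_0^TZ}$. Since $A^2\le2N^2+2M^2$, the mass of $Q$ is at most $4\Lambda_{0i}(\tau)\E F(Z)<\infty$.

Both $g(t)$ and $I(e+t\le u)$ are monotone $[0,1]$-valued functions of one real variable, namely $t$ and $e+t$. By (F2) both classes are small in $L_2(Q)$. Multiplying brackets, truncated to $[0,1]$, shows that their product is small. The map $f\mapsto W\int f(E,t)\,dB(t)$ preserves order, and by Cauchy--Schwarz it is a contraction from $L_2(Q)$ to $L_2(P)$. So the class \eqref{piece} is small in $L_2(P)$. Adding brackets shows that the class of summands is small, and (F3) gives (a).

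The first claim in (b) follows from (a). The second follows from (F3) with $f'=0$, because a summand has second moment at most $|h|_\infty^2\Lambda_{0i}(\tau)\E F(Z)$.
\end{proof}

\section{An Exact Representation of $\sqrt n\{\hat\Delta(u)-\tilde\Delta\}$}

For $\theta\in[0,1]$, the process $N_{ij}^\theta=A_{ij}+\theta M_{ij}=(1-\theta)A_{ij}+\theta N_{ij}$ is nondecreasing in $t$. Substitute it for $N_{ij}$ in \eqref{fit}, leaving $R_{0i}$ unchanged. This defines a function $\ell^\theta(\beta)$ and, for each $\beta$, a fit $\phi^{\theta,\beta}=(\beta,L_0,L_1)$. Differentiation gives
\begin{equation}\label{score}
\nabla\ell^\theta(\beta)=\frac1n\sum_{i,j}\int_0^\tau(Z_{ij}-\bar Z_i)\,dN_{ij}^\theta,\qquad
\nabla^2\ell^\theta(\beta)=-\Sigma,
\end{equation}
with $\Sigma$ evaluated at $\phi^{\theta,\beta}$. In particular, $\ell^\theta$ is concave. The definitions also give
\begin{equation}\label{exact}
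\frac1n\sum_jdA_{ij}=R_{0i}(\beta_0)\,d\Lambda_{0i},\qquad
\sum_j\{Z_{ij}-\bar Z_i(\beta_0)\}\,dA_{ij}=0 .
\end{equation}
To any fit and calendar time we attach the weight
\begin{equation}\label{H}
H_i(t,z)=\frac{a_i(t)}{R_{0i}(t)}+\Psi^T\Sigma^{-1}\{z-\bar Z_i(t)\},\qquad
a_i(t)=(-1)^i\int_t^\tau c_{i1}(s)\,ds .
\end{equation}
Let $\phi^\theta(u)$ be the fit $\phi^{\theta,\beta}$ at the maximizer of $\ell^\theta$, and let $H_u^\theta$ be its weight. Let $H_u^\circ$ be the population version of \eqref{H}.

\begin{lemma}\label{consistent}
With probability tending to one, for all $u$ and $\theta$, the $R_{0i}$ are positive, $\ell^\theta$ has a unique maximizer, and $\Sigma$ is positive definite there. Uniformly in $(u,\theta,t)$, the fit $\phi^\theta(u)$ converges in probability to $\phi_0$, its $V^2$ converges in probability to $V_\xi^2(u)$, and
\[
|H_u^\theta-H_u^\circ|_\infty=o_p(1),\qquad \|H_u^\theta\|=O_p(1),\qquad \|H_u^\circ\|=O(1).
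\]
\end{lemma}

\begin{proof}
We prove the limits for all fits $\phi^{\theta,\beta}$ with $|\beta-\beta_0|\le n^{-1/4}$, and then show that the maximizer lies in this ball. All orders are uniform in $(u,\theta,t)$ and in such $\beta$. Vectors and matrices are treated entrywise.

By (F4) and dominated convergence, $R_{ki}=R_{ki}^\circ+o_p(1)$. Thus $R_{0i}$ is bounded away from zero with probability tending to one. Since $Y_{ij}(u,\cdot)$ is monotone, $\|R_{ki}\|_v\le2\Pn F=O_p(1)$. Bounds on $\|\cdot\|_v$ pass to sums, to products, and to reciprocals of functions bounded away from zero. So each of
\[
g=1,\qquad 1/R_{0i},\qquad \bar Z_i,\qquad R_{2i}-R_{0i}\bar Z_i^{\otimes2}
\]
has $g=g^\circ+o_p(1)$ and $\|g\|_v=O_p(1)$. By \eqref{exact},
\[
\int_0^tg\,dL_i=\int_0^tg\,\frac{R_{0i}(\beta_0)}{R_{0i}(\beta)}\,d\Lambda_{0i}
+\theta\int_0^t\frac{g}{R_{0i}(\beta)}\,d\bar M_i
=\int_0^tg^\circ\,d\Lambda_{0i}+o_p(1),
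\]
because the integral against $\bar M_i$ is $O_p(n^{-1/2})$ by Lemma \ref{donsker}(b). Hence $L_i$, $\gamma_i$, $\int_0^t\bar Z_i\,dL_i$ and $\Sigma$ converge to their population versions.

Next, $c_{i1}$ and $c_{i2}$ are averages of functions dominated by $F$ and continuous in the parameter $(\beta,L_i(t))\in\mathcal B\times[0,\Lambda_{0i}(\tau)+1]$. They converge by (F4) and the uniform continuity of the expectations in this parameter. Convergence of $\Psi$, $V^2$ and $H$ follows. Since $\|a_i\|_v\le2\tau\Pn F$, we also have $\|H\|=O_p(1)$. The same variation bounds, with $\E F$ in place of $\Pn F$, give $\|H_u^\circ\|=O(1)$.

Finally, \eqref{score}, \eqref{exact} and Lemma \ref{donsker}(b) give $\nabla\ell^\theta(\beta_0)=O_p(n^{-1/2})$. With probability tending to one, the eigenvalues of $\Sigma$ exceed a constant $2\kappa>0$ throughout the ball, and on its boundary
\[
\ell^\theta(\beta)-\ell^\theta(\beta_0)\le O_p(n^{-3/4})-\kappa n^{-1/2}<0 .
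\]
By concavity, $\ell^\theta$ then has a unique maximizer, and it lies inside the ball.
\end{proof}

\begin{lemma}\label{identity}
On the event in Lemma \ref{consistent}, for each $u\in\U$ there is $\theta\in(0,1)$ such that
\[
\sqrt n\{\hat\Delta(u)-\tilde\Delta\}=\Mn(u,H_u^\theta).
\]
\end{lemma}

\begin{proof}
Fix the sample and $u$. The fit $\phi^\theta(u)=(\beta,L_0,L_1)$ equals $\hat\phi(u)$ at $\theta=1$. By \eqref{exact}, it equals $\phi_0$ at $\theta=0$. So $\Pn m(Z;\phi^\theta(u))$ runs from $\tilde\Delta$ to $\hat\Delta(u)$.

The score in \eqref{score} is smooth in $\beta$ and affine in $\theta$. There are only finitely many risk sets, so we may differentiate under the integrals. Writing a dot for $d/d\theta$, the implicit function theorem and the Breslow formula give
\[
\dot\beta=\Sigma^{-1}\frac1n\sum_{i,j}\int_0^\tau(Z_{ij}-\bar Z_i)\,dM_{ij},\qquad
\dot L_i(t)=\int_0^t\frac{d\bar M_i}{R_{0i}}-\dot\beta^T\int_0^t\bar Z_i\,dL_i .
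\]
Therefore
\[
\frac{d}{d\theta}\Pn\exp\{-e^{\beta^TZ}L_i(t)\}
=-c_{i1}(t)\dot L_i(t)-L_i(t)c_{i2}(t)^T\dot\beta
=-c_{i1}(t)\int_0^t\frac{d\bar M_i}{R_{0i}}+D_i(t)^T\dot\beta .
\]
Integrate over $t$, apply Fubini's theorem, and subtract arm $0$ from arm $1$:
\[
\frac{d}{d\theta}\Pn m(Z;\phi^\theta(u))
=\sum_i\int_0^\tau\frac{a_i}{R_{0i}}\,d\bar M_i+\Psi^T\dot\beta
=n^{-1/2}\,\Mn(u,H_u^\theta).
\]
The mean value theorem completes the proof.
\end{proof}

\section{Proof of Theorem 1}

Uniform consistency of $\hat V_\xi^2$ is the case $\theta=1$ of Lemma \ref{consistent}. That lemma also allows us to apply Lemma \ref{donsker}(b) to the weights $H_u^\theta-H_u^\circ$. Lemma \ref{identity} then gives
\begin{equation}\label{linear}
\sqrt n\{\hat\Delta(u)-\tilde\Delta\}=\Mn(u,H_u^\circ)+o_p(1)\qquad\text{uniformly in }u\in\U .
\end{equation}
By Lemma \ref{donsker}(a), this converges weakly to a centered Gaussian process $\xi$ with covariance $\langle H_{u_1}^\circ,H_{u_2}^\circ\rangle_{u_1\wedge u_2}$.

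To evaluate the covariance, take any weight $h_i=g_i+b^Tz$ with $\|h\|<\infty$. Under the risk set weighting $Y_{i1}(u,t)e^{\beta_0^TZ_{i1}}$, the vector $Z_{i1}-\bar Z_i^\circ(u,t)$ has mean zero. Hence
\begin{align}
\langle H_u^\circ,h\rangle_u
&=\sum_i\int_0^\tau a_i^\circ\,(g_i+b^T\bar Z_i^\circ)\,d\Lambda_{0i}+b^T\Psi^\circ\label{inner}\\
&=\sum_i\int_0^\tau a_i^\circ g_i\,d\Lambda_{0i}+b^T\sum_i(-1)^i\int_0^\tau\Lambda_{0i}\,c_{i2}^\circ\,dt ,\notag
\end{align}
where the second line uses the definition of $\Psi$ and Fubini's theorem. The second line does not depend on $u$, because $a_i^\circ$ and $c_{i2}^\circ$ do not. So for $u_1\le u_2$,
\[
\langle H_{u_1}^\circ,H_{u_2}^\circ\rangle_{u_1}=\langle H_{u_2}^\circ,H_{u_2}^\circ\rangle_{u_2}.
\]
Taking $h=H_u^\circ$ in \eqref{inner} gives
\[
\langle H_u^\circ,H_u^\circ\rangle_u=\sum_i\int_0^\tau(a_i^\circ)^2\,d\gamma_i^\circ+(\Psi^\circ)^T(\Sigma^\circ)^{-1}\Psi^\circ=V_\xi^2(u),
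\]
again by Fubini's theorem. \qed

\section{Proof of Theorem 2}

Add to \eqref{linear} the variable
\[
\sqrt n(\tilde\Delta-\Delta)=\frac1{\sqrt n}\sum_{i,j}\{m_0(Z_{ij})-\Delta\}.
\]
Its summands are centered and bounded, and they do not depend on $u$. So the sum of the two terms is asymptotically tight, and the multivariate central limit theorem in each arm gives Gaussian finite-dimensional limits. By (F1), each summand of $\Mn(u,H_u^\circ)$ has mean zero given $Z_{ij}$. The two terms are therefore uncorrelated, and the limiting covariance is $V_\xi^2(u_1\vee u_2)+\Var\{m_0(Z)\}$.

For the variance estimator, note that $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$. For any fit with $\beta\in\mathcal B$, this gives
\[
|m(z;\phi)-m_0(z)|\le\tau F(z)\sum_i\Bigl\{\sup_t|L_i(t)-\Lambda_{0i}(t)|+\Lambda_{0i}(\tau)|\beta-\beta_0|\Bigr\}.
\]
By Lemma \ref{consistent}, $\sup_u\Pn|m(Z;\hat\phi(u))-m_0(Z)|=o_p(1)$. Since $|m|\le\tau$, the first two sample moments of $m(Z;\hat\phi(u))$ converge to $\E m_0(Z)$ and $\E m_0^2(Z)$, uniformly in $u$. Together with Theorem 1, this proves the uniform consistency of $\hat V_\eta^2$. \qed

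\paragraph{Remark (averaging over enrolled subjects).}
Suppose that $E_{ij}$ is independent of $Z_{ij}$, and let $\pi(u)=\sum_i\rho_iP(E_{i1}\le u)$. By (R3), $\pi(u)\ge\pi(u_*)>0$. In the definitions of $\hat\Delta$, $\tilde\Delta$, $c_{i1}$ and $c_{i2}$, replace $\Pn$ by the average over subjects with $E_{ij}\le u$. This average does not depend on $\theta$, and by (F4) it has the same limits as $\Pn$, uniformly in $u$. The proof of \eqref{linear} therefore applies as before. The term added in the proof of Theorem 2 becomes
\[
\frac1{\pi(u)\sqrt n}\sum_{i,j}I(E_{ij}\le u)\{m_0(Z_{ij})-\Delta\}+o_p(1).
\]
It is asymptotically tight by (F2) and (F3), and its leading term is uncorrelated with $\Mn$ by (F1). Its limiting covariance is $\Var\{m_0(Z)\}/\pi(u_1\vee u_2)$. Independent increments thus persist, with variance $V_\xi^2(u)+\Var\{m_0(Z)\}/\pi(u)$.

\end{document}
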